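# Θ(log n) Dropout Runs Identify Every Graph in a Three-Layer DropGNN with a Virtual Node

Claude

*Autonomous unpublished manuscript*

## Abstract

A Dropout Graph Neural Network (DropGNN) runs a message passing network several times, deletes random nodes in each run, and lets every node combine its own results. We determine how many runs it needs to recognize arbitrary graphs. For any constant dropout probability, an injective three-layer DropGNN with one virtual node identifies every $n$-node graph from $O(\log n)$ runs with high probability. It needs no identifiers, port numbers or other random features, and the runs exchange no messages. We also show that all three resources are necessary. At any depth, $\Omega(\log n)$ runs are required. Two layers require $n^{1/2-o(1)}$ runs. Without the virtual node, any fixed depth requires $n^{\Omega(1)}$ runs if run aggregation is permutation-invariant. The main technical step is an anti-concentration bound for two rounds of color refinement on a random induced subgraph.

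## 1 Introduction

Message passing Graph Neural Networks (GNNs) cannot separate graphs on which the Weisfeiler-Leman (WL) test fails [2]. Papp, Martinkus, Faber and Wattenhofer [1] proposed a simple remedy: execute the GNN $r$ times, remove each node with probability $p$ in each execution, and aggregate the outcomes at every node. This costs a factor $r$ in running time, so the central question is how much expressiveness a given number of runs can buy.

The analysis in [1] aims to observe every single-node dropout. It uses $O(\gamma\log\gamma)$ runs for a region of $\gamma$ nodes, and it proves completeness only in the presence of port numbers. When the region is the whole graph, the overhead is more than linear.

In this paper, we show that a logarithmic overhead suffices to identify the whole graph, provided that the network has a virtual node. We use a constant $p$, so each run removes a constant fraction of the graph.

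After $O(\log n)$ runs, every node has its own pattern of dropouts. This resembles an identifier, but no node ever receives the pattern of a neighbor. Within a run, all surviving nodes start from the same feature, and many remain indistinguishable. The difficulty is to recover every edge from these anonymous computations.

**Contributions.** For constant $p$ and injective layers, we give a polynomial-time decoder that reconstructs any graph from $O(\log n)$ runs of a three-layer DropGNN with a virtual node. We prove that this number of runs is optimal up to a constant factor, and that neither the third layer nor the virtual node can simply be omitted. Finally, we show that `mean` neighborhood aggregation achieves the same bound, whereas `max` needs exponentially many runs on graphs without features.

## 2 Related Work

DropGNNs [1] belong to a family of models that process modified copies of the input. Other members use all subgraphs of a given size [4], general collections of subgraphs [5], or marked nodes [3]. Their power is connected to the graph reconstruction conjecture, and WL versions of reconstruction are studied in [4, 6]. In reconstruction, one does not know which nodes of different subgraphs correspond. A DropGNN retains this correspondence, and our decoder depends on it. Our results therefore say nothing about the conjecture.

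A second approach gives the nodes random features [7, 8]. The universality theorem of [7] uses features that are unique within a single execution. Nerem et al. [9] study repeated trials with a fixed number of random colors, where each trial is summarized by its graph-level WL pattern. They show that some graphs then require exponentially many trials. In contrast, we obtain a logarithmic bound when the runs are combined node by node before the readout. Our first lower bound uses the same $C_6$ and $2C_3$ blocks as theirs.

Several ideas in the proof come from other areas. Babai, Erdős and Selkow [10] showed that degrees and neighbor degrees identify the nodes of a random graph; here the graph is arbitrary and only the deletions are random. Our decoder votes over hash buckets as in frequency sketches [11, 12], checks its guesses as in Freivalds' test [13], and merges similar nodes in a way reminiscent of contraction sequences [14]. The anti-concentration bound uses Weyl differencing, which is related to the decoupling in [15], and the bias of multilinear forms and its monotonicity under restriction [16, 17]. Gowers and Karam [18] study such biases on restricted alphabets for a fixed modulus. We need a modulus that grows polynomially.

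## 3 DropGNN

### 3.1 About GNNs and dropouts

Let $G$ be a simple undirected graph with node set $V$, $|V|=n$, and adjacency matrix $A$. A *run* keeps each node independently with probability $1-p$. If $S$ is the set of surviving nodes, the GNN operates on $G[S]$. The WL colors of $u\in S$ start from a constant $c_0(u)$ and continue with
$$c_{j+1}(u)=\big(c_j(u),\ \{\!\{c_j(v):v\in N(u)\cap S\}\!\}\big).$$
Thus $c_1(u)$ gives the degree $\deg_S(u)$, and $c_2(u)$ gives the multiset of degrees of the neighbors of $u$. We call a color class of $c_2$ a *bucket*. The color $c_3(u)$ records how many neighbors $u$ has in each bucket.

As in [1, 2], we consider injective layers in exact arithmetic, with parameters that may depend on $n$. With `sum` aggregation, the embedding after $j$ layers is then equivalent to $c_j$. We omit node features. Features from a finite set can be carried along unchanged and read off at the end.

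### 3.2 Run aggregation

After $r$ independent runs, the final embedding of a node is the multiset of its embeddings in the runs that it survived. The *graph embedding* is the multiset of these $n$ final embeddings. Every permutation-invariant choice of run aggregation and readout is a function of this object.

A *virtual node* [19] is an extra node that has its own initial feature, is never dropped, and is adjacent to all nodes, including itself. It learns $|S|$ in the first layer and passes this on in the second. The three-layer embedding of $u$ then determines $(|S|,c_3(u))$.

We use the virtual node only to tell runs apart. The *run table* has one row per node and one column per run. Its entry is $c_3(u)$, written as a nested multiset, or a blank if $u$ was dropped. If the sizes $|S|$ of the runs are distinct and nonzero, the graph embedding determines the run table up to the order of rows and columns. Concatenating the runs in a fixed order would also provide this table, without a virtual node.

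We say that a DropGNN *identifies all $n$-node graphs* if a single function of its graph embedding returns the isomorphism class of $G$ with probability at least $0.9$, for every $n$-node graph $G$.

### 3.3 Idea and motivation

Instead of learning neighborhoods directly, we learn their differences. For $u\ne v$, define
$$\delta_{uv}(z)=A_{uz}-A_{vz}\qquad (z\in V\setminus\{u,v\}),$$
and call $|\operatorname{supp}\delta_{uv}|$ the *separation* of $u$ and $v$.

A proposed value of $\delta_{uv}$ is easy to check, since its sum over the surviving nodes must be $\deg_S(u)-\deg_S(v)$. Logarithmically many runs suffice to check polynomially many proposals. The task is therefore to produce a short list that contains the truth.

The third layer essentially reveals the sum of $\delta_{uv}$ over each bucket. If the bucket of $w$ contains no other node of the support, this sum is $\delta_{uv}(w)$. For a support of size $t$, we thus want two nodes to share a bucket with probability well below $1/t$. Degrees alone only guarantee about $1/\sqrt t$ for nodes of separation $t$, so the second layer has to provide the rest.

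### 3.4 Motivational examples

**Example 1.** In a graph of bounded degree, buckets can be very large. However, each $\delta_{uv}$ has bounded support, so we can list all possibilities.

**Example 2.** In a uniformly random graph, the differences are far too complex to guess. However, the buckets are typically singletons, so the third layer reveals $G[S]$.

**Example 3.** In a union of many cliques of size $t$, nodes from different cliques have separation about $2t$. They still share a bucket whenever their cliques lose equally many nodes, which happens with probability $\Theta(1/\sqrt t)$. Neither of the previous methods applies directly. Once we have discovered that the nodes of each clique are twins, however, every remaining difference involves just two cliques and can be guessed.

The decoder interpolates between these cases. It maintains a partition of $V$ such that all differences within each part are known. We show that some difference between two parts can always be found by guessing it on a constant number of parts and reading the rest from the buckets.

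## 4 Theoretical analysis

### 4.1 Required number of runs

Our main result is the following.

**Theorem 1.** *Fix $p\in(0,1)$. There are a constant $C=C(p)$ and a deterministic polynomial-time algorithm such that the following holds for all sufficiently large $n$ and every $n$-node graph $G$. Given the run table of $r=2\lceil C\log n\rceil$ runs, the algorithm returns the adjacency matrix of $G$ with probability at least $1-1/n$.*

*Consequently, an injective three-layer DropGNN with a virtual node identifies all $n$-node graphs from $O(\log n)$ runs, with error probability $O(\log^2 n/\sqrt n)$.*

The proof is in Appendix A. It rests on the next lemma, proved in Appendix B. For $g=A_w-A_z$, the event in the lemma occurs whenever $w$ and $z$ survive and share a bucket.

**Lemma 1.** *There is an absolute constant $K$, and for each $p\in(0,1)$ a constant $t_0$, such that the following holds for every graph, every $t\ge t_0$ and every $g:V\to\{-1,0,1\}$. Suppose that for each $X\subseteq V$ with $|X|<t$, the set $\operatorname{supp}g\setminus X$ contains $K$ nodes with pairwise separation at least $t$. Then*
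$$\Pr\Big[\ \sum_{v\in S:\ \deg_S(v)=j} g(v)=0\ \text{ for all } j\ \Big]\le t^{-2}.$$

The bound does not depend on $n$, and the rest of the support may be arbitrary. Its proof must deal with the fact that the same dropouts determine both the degrees and which terms appear in the sums.

Each resource in Theorem 1 is necessary.

**Theorem 2.** *Suppose that a DropGNN with $r$ runs and any dropout probability $p=p(n)$ identifies all $n$-node graphs, where $n$ is sufficiently large.*

1. *At any depth, even with a virtual node, $r>\frac17\log_2 n$.*
2. *With at most two layers, even with a virtual node, $r=\Omega(\sqrt n/\log^{3/2}n)$.*
3. *With $d\ge1$ layers and no virtual node, $(r+1)^{4^d}\ge\lfloor n/(2d+2)\rfloor$.*

We prove these bounds in Appendix C.

### 4.2 Expressive power of DropGNNs

**Aggregation with `sum`.** By Theorem 1, a suitable readout computes any prescribed isomorphism-invariant function of $n$-node graphs, with error probability tending to zero uniformly over the input. The same holds if dropped nodes are recognizably masked instead of deleted, since a network can ignore masked nodes [3].

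This is a statement about the graph embedding. It is consistent with the examples in [1] of neighborhoods that a single node cannot separate. It also does not give an isomorphism test, because the decoder returns an arbitrarily labeled copy of $G$.

**Aggregation with `mean` or `max`.** Papp et al. found that dropouts help `mean` aggregation but combine poorly with `max`. In our setting, the gap is as follows (see Appendix D).

**Theorem 3.** *Fix $p\in(0,1)$ and consider DropGNNs with a virtual node on graphs without features. With `mean` neighborhood aggregation, three layers and $O(\log n)$ runs suffice to identify all $n$-node graphs. With `max` neighborhood aggregation, $2^{\Omega(n)}$ runs are necessary at any depth.*

## 5 Conclusion

With a constant dropout probability and a virtual node, $\Theta(\log n)$ runs are necessary and sufficient for a DropGNN to identify all graphs. Three is the smallest number of layers that achieves this.

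The result concerns expressiveness, and we make no claim about training. The embeddings must grow with $n$, since together they encode the graph. Our constant $C$ and the exponent of the decoder come from Ramsey arguments and are far too large for practice. Finding reasonable constants, and the optimal number of runs when $p$ tends to zero, remain open.

## References

[1] P. A. Papp, K. Martinkus, L. Faber, R. Wattenhofer. DropGNN: Random dropouts increase the expressiveness of graph neural networks. NeurIPS, 2021.

[2] K. Xu, W. Hu, J. Leskovec, S. Jegelka. How powerful are graph neural networks? ICLR, 2019.

[3] P. A. Papp, R. Wattenhofer. A theoretical comparison of graph neural network extensions. ICML, 2022.

[4] L. Cotta, C. Morris, B. Ribeiro. Reconstruction for powerful graph representations. NeurIPS, 2021.

[5] B. Bevilacqua et al. Equivariant subgraph aggregation networks. ICLR, 2022.

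[6] V. Arvind, J. Köbler, O. Verbitsky. On the expressibility of the reconstructional color refinement. arXiv:2406.09351, 2024.

[7] R. Abboud, İ. İ. Ceylan, M. Grohe, T. Lukasiewicz. The surprising power of graph neural networks with random node initialization. IJCAI, 2021.

[8] R. Sato, M. Yamada, H. Kashima. Random features strengthen graph neural networks. SDM, 2021.

[9] R. R. Nerem, M. Black, A. Vasileiou, C. Morris, Y. Wang. The expressive power of random-feature MPNNs across graph sizes. arXiv:2610.12809, 2026.

[10] L. Babai, P. Erdős, S. M. Selkow. Random graph isomorphism. SIAM J. Comput., 1980.

[11] M. Charikar, K. Chen, M. Farach-Colton. Finding frequent items in data streams. ICALP, 2002.

[12] G. Cormode, S. Muthukrishnan. An improved data stream summary: the count-min sketch and its applications. J. Algorithms, 2005.

[13] R. Freivalds. Probabilistic machines can use less running time. IFIP Congress, 1977.

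[14] É. Bonnet, E. J. Kim, S. Thomassé, R. Watrigant. Twin-width I: tractable FO model checking. J. ACM, 2022.

[15] K. Costello, T. Tao, V. Vu. Random symmetric matrices are almost surely nonsingular. Duke Math. J., 2006.

[16] W. T. Gowers, J. Wolf. Linear forms and higher-degree uniformity for functions on $\mathbb F_p^n$. Geom. Funct. Anal., 2011.

[17] S. Lovett. The analytic rank of tensors and its applications. Discrete Analysis, 2019.

[18] W. T. Gowers, T. Karam. Equidistribution of high-rank polynomials with variables restricted to subsets of $\mathbb F_p$. arXiv preprint, 2022.

[19] J. Gilmer, S. Schoenholz, P. Riley, O. Vinyals, G. Dahl. Neural message passing for quantum chemistry. ICML, 2017.

## A Required number of runs: proof of Theorem 1

Take $K$ and $t_0$ from Lemma 1. We may assume that $t_0$ is an integer with $t_0\ge4/(1-p)^3$.

### A.1 Known partitions

The decoder *knows* a partition $\mathcal P$ of $V$ if it has $\delta_{ab}$ for all distinct $a,b$ in a common part. It initially knows the partition into singletons. A *cross pair* is a pair of nodes from different parts.

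**Lemma 2.** *Suppose that the decoder knows $\mathcal P$, and let $u,v$ be a cross pair.*

1. *For each part $P$, it can compute $\delta_{uv}$ on $P\setminus\{u,v\}$ up to an additive constant.*
2. *If it also has $\delta_{uv}$, then it knows the partition obtained by merging the parts of $u$ and $v$.*

*Proof.* For distinct $z,z'\in P\setminus\{u,v\}$, symmetry of $A$ gives
$$\delta_{uv}(z)-\delta_{uv}(z')=\delta_{zz'}(u)-\delta_{zz'}(v).$$
This proves the first claim.

For the second, let $a$ be in the part of $u$, let $b$ be in the part of $v$, and let $z\notin\{a,b\}$. Interpret a difference with two equal subscripts as zero. If $z\notin\{u,v\}$, then $\delta_{ab}(z)=\delta_{au}(z)+\delta_{uv}(z)+\delta_{vb}(z)$. If $z=u$, then $\delta_{ab}(u)=\delta_{uv}(a)+\delta_{au}(v)+\delta_{vb}(u)$. The case $z=v$ is symmetric. ∎

The *cost* of a cross pair $u,v$ is the smallest number of nodes of $\operatorname{supp}\delta_{uv}$ that remain after removing at most $K$ parts. The separation of a pair is at least its cost.

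Start from the singletons, and repeatedly merge the parts of all cross pairs of minimum cost, until one part remains. We call the resulting sequence of at most $n$ partitions the *reference sequence*. It depends only on $G$. We will show that the decoder follows it, which allows us to reuse the same runs at every stage.

### A.2 The decoder

For now, fix a split of the runs into $r/2$ *search runs* and $r/2$ *test runs*. Given a known partition $\mathcal P$, the decoder carries out the following steps for every cross pair $u,v$.

**Guessing.** It guesses the bit $A_{uv}$, a collection of at most $K+t_0$ parts, and the values of $\delta_{uv}$ on these parts. By Lemma 2, there are at most three possibilities on each part. Hence there are at most $2(3n+1)^{K+t_0}$ guesses, and the decoder tries them all.

Each guess produces two candidates for $\delta_{uv}$. The first is zero outside the guessed parts. The second is completed by voting.

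**Voting.** Let $w\notin\{u,v\}$ lie outside the guessed parts. Consider a search run in which $u,v,w$ survive, and let $B$ be the bucket of $w$. The run table reveals $B$ and the left side of
$$|N(u)\cap B|-|N(v)\cap B|=A_{uv}\big(\mathbf 1[v\in B]-\mathbf 1[u\in B]\big)+\sum_{z\in B\setminus\{u,v\}}\delta_{uv}(z).\tag{1}$$
On the right side, substitute the guessed bit and the guessed values. For $z$ in the part of $w$, substitute $y+(\delta_{uv}(z)-\delta_{uv}(w))$, where $y$ is an unknown and the bracket is given by Lemma 2. For all other $z$, substitute zero.

The coefficient of $y$ is positive because $w\in B$, so there is a unique solution. This is the run's vote. The candidate's value at $w$ is the vote with a strict majority, or zero if there is none.

**Testing.** A candidate $h$ is accepted if
$$\sum_{z\in S\setminus\{u,v\}}h(z)=\deg_S(u)-\deg_S(v)$$
in every test run where $u$ and $v$ survive. The true difference always passes.

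After processing all cross pairs, the decoder computes the cost of each accepted candidate from its support. It merges along all accepted candidates of minimum cost, using Lemma 2. If no candidate is accepted, or if it finds an inconsistency, it reports failure.

When one part remains, the decoder has $A_{az}-A_{bz}$ for all distinct $a,b,z$. This determines the off-diagonal entries of $A$ up to a common additive constant, so it determines $G$ unless $G$ is empty or complete. Any run with two survivors separates these two cases.

### A.3 Correctness

Consider all candidates that would be generated along the reference sequence. They depend only on $G$ and the search runs, and there are at most $4n^3(3n+1)^{K+t_0}$ of them.

**False candidates are rejected.** Condition on the search runs. Suppose that $h(z)\ne\delta_{uv}(z)$ for some $z$. Fix a test run on all nodes except $z$, with $u$ and $v$ surviving. At most one of the two outcomes for $z$ satisfies the test. Thus each test run rejects $h$ with probability at least $(1-p)^2\min(p,1-p)$. For sufficiently large $C$, a union bound shows that all false candidates are rejected, except with probability $1/(8n)$.

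**Every pair of minimum cost is found.** Fix a reference partition. Let $t$ be its minimum cost, and let $u,v$ have cost $t$. If $t<t_0$, then $\operatorname{supp}\delta_{uv}$ meets at most $K+t_0$ parts, so a candidate of the first kind is correct.

Now suppose that $t\ge t_0$. Consider the correct guess for $A_{uv}$ and for a collection of at most $K$ parts attaining the cost. Let $D$ be the set of the $t$ support nodes outside these parts. Fix a node $w$ at which the decoder votes. By (1), a vote is correct unless the bucket of $w$ contains a node $z\in D$ from a different part than $w$.

For such a $z$, we apply Lemma 1 to $g=A_w-A_z$, whose support contains that of $\delta_{wz}$. The pair $w,z$ has cost at least $t$. Hence, if $|X|<t$, the set $\operatorname{supp}\delta_{wz}\setminus X$ meets more than $K$ parts. Nodes from different parts have separation at least $t$, so the hypothesis of the lemma holds. It follows that $w$ and $z$ both survive and share a bucket with probability at most $t^{-2}$.

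Summing over $z\in D$, a run casts an incorrect vote with probability at most $1/t$. It casts some vote with probability $(1-p)^3$. The expected number of correct minus incorrect votes per run is therefore at least
$$(1-p)^3-2/t\ \ge\ (1-p)^3/2.$$
By Hoeffding's inequality, the correct value has a strict majority except with probability $e^{-\Omega(r)}$, where the constant depends only on $p$. There are at most $n^4$ choices of the partition and of $u,v,w$. For sufficiently large $C$, all these majorities are correct except with probability $1/(8n)$.

If both conclusions hold, then by induction the decoder follows the reference sequence. Some run has two survivors except with exponentially small probability. So for a fixed split, the decoder fails with probability at most $1/(2n)$.

**Removing the split.** The algorithm tries all splits of the runs into two equal halves, of which there are at most $2^r=n^{O(1)}$. It returns the matrix produced by a strict majority of them. The expected fraction of failing splits is at most $1/(2n)$, so by Markov's inequality the algorithm fails with probability at most $1/n$. It runs in polynomial time, ignores the order of the columns, and commutes with permutations of the rows.

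Finally, the largest point probability of the binomial variable $|S|$ is $O(1/\sqrt n)$. The run sizes are therefore distinct and nonzero except with probability $O(r^2/\sqrt n)$. By Section 3.2, the graph embedding then provides the run table up to the order of rows and columns. This proves Theorem 1. ∎

## B Collisions after two layers: proof of Lemma 1

The event in the lemma forces many polynomials in the dropout variables to vanish. We show that these polynomials are almost jointly uniform modulo suitable primes. Write $\mathrm e(\alpha)=\exp(2\pi i\alpha)$.

Choose an integer $L$ with $\sum_{k=2}^L\frac1{8(k+1)}\ge3$, and set
$$R=(L+1)(2^{L+6}+1),\qquad N=4^R,\qquad K=2^N.$$
Throughout, $t$ is sufficiently large in terms of these constants and $p$. For $2\le k\le L$, choose a prime $Q_k$ with
$$t^{1/(8(k+1))}\le Q_k\le 2\,t^{1/(8(k+1))},$$
and put $m_k=(2Q_k^3)^{k+1}$. Then $Q_k>k+1$, $\ \prod_kQ_k\ge t^3$, and $m_k\le16^{k+1}t^{3/8}\le\sqrt t$.

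### B.1 Finding many small patterns

Let $F$ be $G$ or its complement. A *$k$-pattern in $F$* consists of distinct nodes $z_1,\dots,z_R\in\operatorname{supp}g$ and disjoint $k$-sets $Y_j=\{y_{1j},\dots,y_{kj}\}$, $j=1,\dots,R$, which avoid these nodes and satisfy the following conditions in $F$.

- **(P1)** There are no edges between different sets $Y_j$. Each $Y_j$ is a clique or an independent set, and $g$ is constant on it.
- **(P2)** Each $z_i$ is adjacent to all or none of $Y_j$, which we record by $a_{ij}\in\{0,1\}$. For each $j$, there is a value $\nu_j\in\{0,1\}$ with $a_{ij}=\nu_j$ for all $i<j$ and $a_{jj}\ne\nu_j$.

**Lemma 3.** *For each $2\le k\le L$, there are $m_k$ node-disjoint $k$-patterns in a single graph $F_k\in\{G,\overline G\}$.*

*Proof.* We show that any set $X$ of at most $t/4$ nodes is avoided by some pattern in $G$ or $\overline G$. Each pattern has $R(k+1)$ nodes, so we can then choose $2m_k$ disjoint patterns greedily. At least half of them belong to the same graph.

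By hypothesis, there is a set $Z_N\subseteq\operatorname{supp}g\setminus X$ of $2^N$ nodes with pairwise separation at least $t$. Classify the nodes outside $X\cup Z_N$ by their neighborhood in $Z_N$. There are at most $2^K$ classes.

For $j=N,\dots,1$, suppose that we have $Z_j\subseteq Z_N$ with $|Z_j|\ge2^j$. Pick two of its nodes. At least $t/2$ nodes outside $X\cup Z_N$ are adjacent to exactly one of the two. Hence some class $Y'_j$ of size at least $t/2^{K+1}$ splits $Z_j$ into a nonempty set of neighbors and a nonempty set of non-neighbors. Let $Z_{j-1}$ be a side of maximum size, and choose $z_j$ from the other side.

The class $Y'_j$ splits $Z_j$ but splits no $Z_i$ with $i<j$. The chosen classes are therefore distinct, and hence disjoint. Since $z_i\in Z_{j-1}$ for $i<j$, condition (P2) holds for the sets $Y'_j$.

These sets are arbitrarily large when $t$ is large. Apply the bipartite Ramsey theorem to each pair of them, and then the pigeonhole principle and Ramsey's theorem inside each. We obtain $k$-sets $Y_j\subseteq Y'_j$ such that each is a clique or independent set with constant $g$, and any two are joined completely or not at all.

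Since $N=4^R$, Ramsey's theorem gives $R$ indices for which all pairs are joined in the same way. Keep these indices in their original order. If they are joined completely, pass to $\overline G$. Both operations preserve (P2), and (P1) now holds. ∎

### B.2 Reduction to a multilinear form

Let $x_v=\mathbf 1[v\in S]$, let $A^{(k)}$ be the adjacency matrix of $F_k$, and define
$$M_k(x)=\sum_v g(v)\,x_v\Big(\sum_{w}A^{(k)}_{vw}x_w\Big)^k .$$
For $v\in S$, the inner sum is $\deg_S(v)$ if $F_k=G$, and $|S|-1-\deg_S(v)$ otherwise. In both cases it is constant on each degree class. The event of Lemma 1 thus implies $M_2=\dots=M_L=0$. By Fourier inversion on $\prod_k\mathbb Z_{Q_k}$, its probability is at most
$$t^{-3}+\max_{\lambda\ne0}\Big|\,\mathbb E\ \mathrm e\Big(\sum_{j=2}^L\lambda_jM_j(x)/Q_j\Big)\Big|,\tag{2}$$
where $\lambda_j\in\mathbb Z_{Q_j}$. We show that the maximum is $O(t^{-4})$.

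Fix $\lambda\neq0$, and let $k$ be the largest index with $\lambda_k\ne0$. Write $Q=Q_k$ and $m=m_k$, and take the $m$ patterns from Lemma 3. Let $V_0$ consist of all their nodes $z_i$. For $1\le l\le k$, let $V_l$ consist of all their nodes $y_{lj}$. These $k+1$ groups are disjoint.

Condition on the variables outside the groups, and apply the Cauchy–Schwarz inequality once for each group. The $2^{k+1}$-th power of the absolute conditional expectation is then at most $\mathbb E\,\mathrm e(\Delta)$. Here $\Delta$ is the alternating sum of the phase over the $2^{k+1}$ ways of using either $x$ or an independent copy $x'$ in each group.

A monomial contributes to $\Delta$ only if it contains a variable from every group. For $j<k$, the polynomial $M_j$ has degree at most $k$ and disappears. In $M_k$, only monomials with exactly one variable from each group remain. With $\xi=x-x'$, their contribution is $k!\,T(\xi)$, where
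$$T(\xi)=\sum_{v_0\in V_0,\dots,v_k\in V_k}\Big(\sum_{l=0}^k g(v_l)\prod_{l'\ne l}A^{(k)}_{v_lv_{l'}}\Big)\,\xi_{v_0}\cdots\xi_{v_k}.$$
This does not depend on the conditioned variables. Put $\theta=\lambda_k\,k!$, which is nonzero modulo $Q$. We obtain
$$\Big|\,\mathbb E\ \mathrm e\Big(\sum_j\lambda_jM_j/Q_j\Big)\Big|^{2^{k+1}}\le\ \mathbb E\ \mathrm e\big(\theta T(\xi)/Q\big).\tag{3}$$

### B.3 From dropout variables to uniform variables

The variables $\xi_v$ only take the values $0,\pm1$. We replace them by uniform elements of $\mathbb F_Q$, one group at a time, discarding patterns as we go.

For a set $I$ of patterns and $0\le j\le k+1$, let $\beta_j(I)=\mathbb E\,\mathrm e(\theta T(\xi)/Q)$ under the following product distribution. Variables outside the patterns of $I$ are zero. The remaining variables are uniform on $\mathbb F_Q$ in the groups $V_0,\dots,V_{j-1}$, and distributed as $x_v-x'_v$ in the groups $V_j,\dots,V_k$. The right side of (3) is $\beta_0(I_0)$, where $I_0$ contains all $m$ patterns.

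For any one group $V_l$, we can write $T=\sum_{v\in V_l}\kappa_v\xi_v$, where the coefficients $\kappa_v\in\mathbb F_Q$ depend only on the other groups. Averaging over this group first gives
$$\mathbb E\prod_v\varphi(\kappa_v),\tag{4}$$
with one factor for each variable of $V_l$ that has not been set to zero. For a uniform group, $\varphi(\kappa)=\mathbf 1[\kappa=0]$. Otherwise,
$$\varphi(\kappa)=|p+(1-p)\,\mathrm e(\theta\kappa/Q)|^2=1-4p(1-p)\sin^2(\pi\theta\kappa/Q).$$
In both cases $0\le\varphi\le1$. Hence setting further variables to zero, one group at a time, can only increase the expectation.

**Lemma 4.** *Let $\eta=\exp(-16p(1-p)Q)$. If $j\le k$ and $|I|$ is a positive multiple of $2Q^3$, then some $I'\subseteq I$ of size $|I|/(2Q^3)$ satisfies*
$$\beta_j(I)\le2\beta_{j+1}(I')+\eta.$$

*Proof.* Use (4) for the group $V_j$. For $\kappa\ne0$, we have $|\sin(\pi\theta\kappa/Q)|\ge2/Q$, so $\varphi(\kappa)\le\exp(-16p(1-p)/Q^2)$. Let $\mathcal E$ be the event that at most $Q^3$ of the coefficients in (4) are nonzero. Then $\beta_j(I)\le\Pr[\mathcal E]+\eta$.

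Choose $I'$ uniformly among the subsets of the stated size. On $\mathcal E$, at most $Q^3$ patterns contain a node with a nonzero coefficient, so $I'$ avoids all of them with probability at least $1/2$. Therefore some fixed $I'$ satisfies
$$\Pr\big[\kappa_v=0\text{ for all }v\in V_j\text{ in the patterns of }I'\big]\ge\Pr[\mathcal E]/2.$$
By (4), the left side is the expectation obtained by making $V_j$ uniform on $I'$ and zero elsewhere, with the other groups unchanged. Restricting the other groups to $I'$ can only increase it, and yields $\beta_{j+1}(I')$. ∎

Since $m=(2Q^3)^{k+1}$, applying the lemma $k+1$ times leaves a set $I^*$ with a single pattern, and
$$\beta_0(I_0)\le2^{k+1}\big(\beta_{k+1}(I^*)+\eta\big).\tag{5}$$

### B.4 A single pattern

All variables of the remaining pattern are uniform on $\mathbb F_Q$. Write $\xi_{lj}$ for the variable of $y_{lj}$, and $\kappa_i$ for the coefficient of $\xi_{z_i}$ in $T$. By (4),
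$$\beta_{k+1}(I^*)=\Pr[\kappa_1=\dots=\kappa_R=0].$$

Let $b_j=k\,g(y_{1j})$ if $Y_j$ is a clique in $F_k$, and $b_j=0$ otherwise. Since $k\ge2$, condition (P1) shows that a term with $l\ge1$ in the definition of $T$ vanishes unless $v_1,\dots,v_k$ all lie in the same clique $Y_j$. Hence
$$\kappa_i=g(z_i)\prod_{l=1}^k\Big(\sum_ja_{ij}\xi_{lj}\Big)+\sum_ja_{ij}b_j\prod_{l=1}^k\xi_{lj}.$$
Set $\sigma_l=\sum_j\nu_j\xi_{lj}$ for $1\le l\le k$, and $\sigma_0=\sum_j\nu_jb_j\prod_l\xi_{lj}$. By (P2),
$$\kappa_i=g(z_i)\prod_{l=1}^k\Big(\sigma_l+\sum_{j\le i}(a_{ij}-\nu_j)\xi_{lj}\Big)+\sigma_0+\sum_{j\le i}(a_{ij}-\nu_j)\,b_j\prod_{l=1}^k\xi_{lj}.\tag{6}$$

We take a union bound over the $Q^{k+1}$ possible values of $(\sigma_0,\dots,\sigma_k)$. For each choice, substitute these constants into (6), without conditioning the variables. The resulting $i$-th polynomial involves only the variables $\xi_{lj}$ with $j\le i$.

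Whatever the values of the variables with $j<i$, the monomial $\xi_{1i}\cdots\xi_{ki}$ in this polynomial has coefficient $\pm1\pm b_i$. This is nonzero modulo $Q$, because $b_i\in\{0,\pm k\}$, $k\ge2$ and $Q>k+1$. By the Schwartz–Zippel lemma, the polynomial vanishes with conditional probability at most $k/Q$. Exposing the variables in the order $i=1,\dots,R$ gives
$$\beta_{k+1}(I^*)\le Q^{k+1}(k/Q)^R\le k^R\,t^{-2^{k+3}},$$
where we used $R-k-1\ge(k+1)2^{k+6}$ and $Q\ge t^{1/(8(k+1))}$.

The term $\eta$ decays faster than any power of $t$. By (3) and (5), the maximum in (2) is $O(t^{-4})$. The probability in Lemma 1 is thus at most $t^{-3}+O(t^{-4})\le t^{-2}$ for large $t$. ∎

## C Lower bounds: proof of Theorem 2

In each case, we assume that the bound on $r$ fails. We then give a random graph on which every decoder succeeds with probability less than $0.9$. The same must then hold for some fixed graph.

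### C.1 Fewer runs

Suppose that $r\le\frac17\log_2n$. Form $\lfloor n/6\rfloor$ disjoint blocks of six nodes, leaving any other nodes isolated. Make each block a $C_6$ or a $2C_3$ according to an independent fair coin.

Call a block *hidden* if it survives completely in all runs, or is dropped completely in all runs. The blocks are hidden independently, each with probability at least $2^{-6r}\ge n^{-6/7}$. So a hidden block exists with probability $1-o(1)$.

Both block types are 2-regular. Flipping the coin of the first hidden block therefore changes no embedding at any depth, including that of the virtual node. It does change the number of triangles. Every decoder thus succeeds with probability at most $1/2+o(1)$.

### C.2 Fewer layers

Let $G$ be uniformly random. We may assume that $r\le n$. By Hoeffding's inequality, with probability $1-o(1)$, every degree in every run is within $\sqrt{2n\ln n}$ of $(|S|-1)/2$.

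A two-layer embedding is determined by $|S|$ and the number of neighbors of each degree. On this event, it can be described with $O(\sqrt n\log^{3/2}n)$ bits. The graph embedding therefore lies in a fixed set of size $2^{O(rn^{3/2}\log^{3/2}n)}$.

The decoder returns one isomorphism class for each element of this set, and each class has probability at most $n!/2^{\binom n2}$. The success probability is therefore $o(1)$ if $r\le c\sqrt n/\log^{3/2}n$ for a sufficiently small constant $c>0$.

### C.3 No virtual node

Form $\lfloor n/(2d+2)\rfloor$ blocks, again leaving any other nodes isolated. Each block has a *core* path $v_1,\dots,v_{2d}$ and two further nodes $a,b$. Independent fair bits $\alpha,\beta$ decide whether the edges $av_1$ and $v_{2d}b$ are present.

After $d$ layers, the embeddings of the left half $a,v_1,\dots,v_d$ depend only on $\alpha$ and the dropouts of $a$ and the core. Those of the right half depend only on $\beta$ and the dropouts of $b$ and the core.

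In one run, a core has $4^d$ possible sets of survivors. Over $r$ runs, there are at most $(r+1)^{4^d}$ multisets of such sets. If there are more blocks than this, then two cores have the same dropouts up to a permutation $\tau$ of the runs. Choose the two blocks and $\tau$ by a fixed rule that looks only at the core dropouts.

Now exchange the bits $\beta$ of these two blocks. Also exchange the dropout sequences of their nodes $b$, reordering them by $\tau$ and $\tau^{-1}$ so that they match the new core. This is a probability-preserving involution. It leaves the left halves unchanged. Since run aggregation ignores the order of the runs, it exchanges the final embeddings of the two right halves. The graph embedding thus stays the same.

With probability $1/4$, the two blocks differ in both $\alpha$ and $\beta$. The involution preserves this event, and on this event it changes the number of components with $2d+2$ nodes. Every decoder therefore fails with probability at least $1/8$. ∎

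## D Dropouts with `mean` or `max` aggregation: proof of Theorem 3

**Aggregation with `mean`.** For fixed $n$, there are finitely many possible colors in each layer, so we can use one-hot messages. Every node, including the virtual node, receives exactly one message from the virtual node. The color of this message differs from all colors of ordinary nodes. Dividing the mean message by its entry at this color recovers the sum of the messages. Hence `mean` aggregation simulates injective `sum` aggregation, and Theorem 1 applies.

**Aggregation with `max`.** Compare $K_n$ with the disjoint union of $K_{\lfloor n/2\rfloor}$ and $K_{\lceil n/2\rceil}$, using the same node set and the same dropouts. Suppose that both halves have at least two survivors in a run. By induction on the layers, all surviving ordinary nodes of both graphs have the same embedding, since they receive the same set of messages. The two virtual nodes also agree.

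For fixed $p$, a run violates this condition with probability $2^{-\Omega(n)}$. The two graph embeddings therefore agree with probability at least $1-r\,2^{-\Omega(n)}$, so identifying both graphs requires $r=2^{\Omega(n)}$. ∎
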